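\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}
\title{The Asymptotic Complexity Constants of QCSC and of\\ Nonsmooth Strongly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the complexity bound of QCSC (Quadratic Cuts for Strongly Convex optimization), the cutting-plane method of Guigues and Washington, can be improved. Their bound is of order $(M^2/(\mu\varepsilon))\log(1/\varepsilon)$, where $\mu$ is the constant of strong convexity and $M>0$ measures nonsmoothness. Under their assumptions, in Euclidean spaces of unrestricted dimension and as $\varepsilon\to0$, we show that the worst-case number of iterations of QCSC is $(4+o(1))M^2/(\mu\varepsilon)$. The best possible number of oracle calls for a first-order method, even a randomized one, is $(\pi^2/4+o(1))M^2/(\mu\varepsilon)$. It is attained by a variant of QCSC whose number of iterations is fixed in advance. For subgradients bounded by $G$, we obtain that the minimax error after $N$ oracle calls is $(\pi^2/8+o(1))G^2/(\mu N)$, where the classical bounds give the constants $1/2$ and $2$. The constant is also $\pi^2/8$ for unbiased stochastic subgradients with second moment at most $G^2$.
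\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we compute the leading term of the worst-case complexity of the problem
\begin{equation}\label{pb}
F_*=\min\{F(x)\;|\;x\in X\},
\end{equation}
where $X$ is compact and convex and $F$ is a nonsmooth $\mu$-strongly convex function given by a first-order oracle. Our starting point is the QCSC method of Guigues and Washington (2025), which is the single stage case of their Stochastic Quadratic Dynamic Programming (SQDP) method. It is the method of Kelley (1960), run with the quadratic minorants that strong convexity provides. Suppose that the subgradients of $F-\frac\mu2\|\cdot\|^2$ at any two points $u,v$ differ by at most $2M+L\|u-v\|$ and that $X$ has diameter $D$. Their Theorem~2.1 states that QCSC reaches a gap of at most $\varepsilon$ within
\begin{equation}\label{gw}
1+\left[1+\frac{8(M^2+\varepsilon L)}{\mu\varepsilon}\right]
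\log\left(\frac{4\,[M^2+(L/2+1)D^2]}{3\varepsilon}\right)
\end{equation}
iterations. Dimension-free bounds for related multistage methods have since been given in Barros and Guigues (2026) and Barros et al.\ (2026).

We ask what the true complexity of QCSC is, and whether minimizing the maximum of the quadratic cuts is the best way to use them. The \emph{order} $1/\varepsilon$ is known. Written with affine cuts and a fixed quadratic term, QCSC is the bundle method of Teo et al.\ (2010), who prove an $O(1/\varepsilon)$ bound for Lipschitz losses. Zhang et al.\ (2010) show that this order is attained, and no method has a better order by Nemirovski and Yudin (1983). Both questions therefore concern the leading constant.

Optimal constants are known for the other basic classes of convex problems. See Drori and Teboulle (2016) for Lipschitz convex functions, Kim and Fessler (2016) and Drori (2017) for smooth convex functions, and Drori and Taylor (2022), Taylor and Drori (2023), and Drori (2026) for smooth strongly convex functions under various criteria. For strongly convex functions with subgradients bounded by $G$, the best bounds we know on the error after $N$ oracle calls differ by a factor of four. The upper bound is $(2+o(1))G^2/(\mu N)$, from Lacoste-Julien et al.\ (2012) and Nedi\'c and Lee (2014). The classical hard function gives the lower bound $(1/2-o(1))G^2/(\mu N)$; see Section~3.2 of Nesterov (2018) and, with a smaller constant, Section~3.5 of Bubeck (2015).

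We prove three results. In all of them the norm is Euclidean, the parameters of the class are fixed, and the worst case is taken over all dimensions.
\begin{itemize}
\item[(i)] For $M>0$ and $\varepsilon\to0$, bound \eqref{gw} can be replaced by $(4+o(1))M^2/(\mu\varepsilon)$, and the constant $4$ is exact (Theorem~\ref{th:qcsc}).
\item[(ii)] Every first-order method, even a randomized one, needs $(\pi^2/4-o(1))M^2/(\mu\varepsilon)$ oracle calls. For subgradients bounded by $G$, its worst-case error after $N$ calls is at least $(\pi^2/8-o(1))G^2/(\mu N)$ (Theorem~\ref{th:lower}).
\item[(iii)] A variant of QCSC that needs to know only $\mu$ and $N$ certifies a gap of at most
\[
\frac{\pi^2}{8}\,\frac{G^2}{\mu N}
\]
for every $N\ge1$. After a short warm start, it also attains the constant $\pi^2/4$ in (ii) (Theorem~\ref{th:upper}). A version with averaged cuts satisfies the displayed error bound in expectation for stochastic subgradients (Theorem~\ref{th:sto}).
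\end{itemize}
The minimax constant of nonsmooth strongly convex minimization is therefore $\pi^2/8\approx1.23$. Quadratic cuts suffice to attain it, but the trial points chosen by QCSC lose a factor $16/\pi^2\approx1.62$.

The paper is organized in the following way. Section~\ref{sec:qcsc} gives the assumptions, the complexity of QCSC, and an instance on which QCSC is slow. Section~\ref{sec:lower} proves the lower bound for all methods. Section~\ref{sec:cos} presents and analyzes the variant of QCSC. Section~\ref{sec:conc} lists open questions. The upper bound for QCSC is proved in Appendix~\ref{app}.

\subsection{Basic definitions and notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,r)$ for a closed ball. For $\nu\ge0$, a function $\Psi$ is $\nu$-convex if $\Psi-\frac\nu2\|\cdot\|^2$ is convex. If $w$ minimizes such a function over a convex set $X$, then
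\begin{equation}\label{growth}
\Psi(u)\ge\Psi(w)+\frac\nu2\|u-w\|^2\qquad\forall u\in X.
\end{equation}
Given a subgradient $F'(x)$ of $F$ at $x\in X$, the affine cut and the quadratic cut at $x$ are
\[
\ell(u,x)=F(x)+\ip{F'(x)}{u-x},\qquad q(u,x)=\ell(u,x)+\frac\mu2\|u-x\|^2 .
\]
If $F$ is $\mu$-convex, then $q(\cdot,x)\le F$ on $X$. We will use the following consequence of the theorem of Jung (1901): a subset of $\R^n$ of diameter at most $d$ lies in a ball of radius $d/\sqrt2$.

\section{Worst-case complexity of QCSC}\label{sec:qcsc}

\subsection{Assumptions}

Fix $\mu,D,G,M>0$ and $L\ge0$. An instance of \eqref{pb} is a triple $(X,F,F')$ in some $\R^n$. We consider the following conditions:
\begin{itemize}
\item[(A1)] $X$ is nonempty, compact, and convex with diameter at most $D$, the function $F:X\to\R$ is $\mu$-convex, and $F'(x)$ is a subgradient of $F$ at $x$ for every $x\in X$;
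\item[(A2)] $\|F'(x)\|\le G$ for every $x\in X$;
\item[(A3)] $\|(F'(u)-\mu u)-(F'(v)-\mu v)\|\le 2M+L\|u-v\|$ for every $u,v\in X$.
\end{itemize}
Let $\C_G$ be the class of instances, of any dimension, satisfying (A1) and (A2). Let $\C_{M,L}$ be the class satisfying (A1) and (A3), which is the setting of Guigues and Washington (2025). In both classes $F'$ is bounded on $X$, so $F$ is continuous and has a unique minimizer $x_*$.

From now on, $\C$ denotes either class and
\[
H=G\ \mbox{ if }\C=\C_G,\qquad\qquad H=\sqrt2\,M\ \mbox{ if }\C=\C_{M,L}.
\]
In formulas for $\C_G$ we set $L=0$. Terms written $o(1)$ are uniform over the class. The next two lemmas let us treat both classes together. The first is used for upper bounds.

\begin{lemma}\label{lem:local}
Take an instance in $\C$ and a set $Y\subset X$ of diameter at most $\rho$, and let $R=H+(L+\mu)\rho$. There is a vector $v$ such that $\|F'(x)-v\|\le R$ for all $x\in Y$. The function $\varphi=F-\ip v\cdot$ is $R$-Lipschitz on $Y$.
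\end{lemma}
\begin{proof}
For $\C_G$, take $v=0$. For $\C_{M,L}$, apply Jung's theorem to $F'(Y)$, whose diameter is at most $2M+(L+\mu)\rho$. Finally, $\varphi(x)-\varphi(u)\le\ip{F'(x)-v}{x-u}\le R\|x-u\|$ for $x,u\in Y$.
\end{proof}

For lower bounds, we call $(X,F,F')$ a \emph{normalized instance of size $r$} if $X\subset B(0,r)$ is compact and convex, $F$ is $1$-convex on $\R^n$ with subgradients $F'$, and there is an orthonormal family such that each vector $F'(x)-x$, $x\in X$, is within distance $r$ of one of its members.

\begin{lemma}\label{lem:scale}
Let $(X,F,F')$ be a normalized instance of size $r\le\mu D/(2H)$ and let $\gamma=H/(1+2r)$. The instance with feasible set $(\gamma/\mu)X$, objective $(\gamma^2/\mu)F(\mu\,\cdot/\gamma)$, and oracle $\gamma F'(\mu\,\cdot/\gamma)$ belongs to $\C$.
\end{lemma}
\begin{proof}
The new objective is $\mu$-convex and the new set has diameter at most $2r\gamma/\mu\le D$. For $\C_G$, the bound $\|F'\|\le1+2r$ gives (A2). For $\C_{M,L}$, two vectors of the form $F'(x)-x$ differ by at most $\sqrt2+2r$, and $\gamma(\sqrt2+2r)\le\sqrt2H=2M$ gives (A3).
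\end{proof}

This change of variables multiplies errors by $\gamma^2/\mu$ and maps runs of QCSC to runs of QCSC.

\subsection{Statement of the algorithm and of its complexity}

Starting from $x_0\in X$, iteration $k\ge1$ of QCSC computes
\[
\Gamma_k=\max_{0\le j<k}q(\cdot,x_j),\qquad x_k=\argmin_{x\in X}\Gamma_k(x),\qquad t_k=F(y_k)-\Gamma_k(x_k),
\]
where $y_k$ is a point of smallest value among $x_0,\ldots,x_k$. The method stops when $t_k\le\varepsilon$. In the analysis we let it run indefinitely. The gap $t_k$ is nonincreasing and $F(y_k)-F_*\le t_k$.

\begin{theorem}[Complexity of QCSC]\label{th:qcsc}
With suprema over all instances in $\C$ and all starting points,
\[
\lim_{k\to\infty}k\,\sup\,[F(y_k)-F_*]=\lim_{k\to\infty}k\,\sup t_k=\frac{2H^2}{\mu}.
\]
In particular, the worst-case number of iterations of QCSC on $\C_{M,L}$ is $(4+o(1))M^2/(\mu\varepsilon)$ as $\varepsilon\to0$, both for stopping and for finding an $\varepsilon$-optimal trial point.
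\end{theorem}

The inequality $\limsup_k k\sup t_k\le2H^2/\mu$ is proved in Appendix~\ref{app}. The matching lower bound follows from the next proposition and Lemma~\ref{lem:scale}, by letting $N\to\infty$ and then $\eta\to0$.

\subsection{An instance on which QCSC is slow}

In the following instance, the trial points move along a small sphere and never reach the better point at its center.

\begin{prop}\label{prop:slow}
Let $0<\eta<1/2$, let $N\ge8/\eta^4$ be an integer, and let $r=\sqrt{\eta/(2N)}$. There are a normalized instance of size $r$ on $X=\{x\in\R^{N+1}:x\ge0,\ \|x\|\le r\}$ and a starting point for which QCSC satisfies
\[
F(y_{N-1})-F_*\ge\frac{2-4\eta}{N}.
\]
Moreover, $F$ is differentiable at $x_0,\ldots,x_{N-1}$.
\end{prop}
\begin{proof}
For $0\le k<N$, define
\[
\sigma_k=\frac{2-\eta}{k+\eta N},\qquad \rho_k=\sqrt{1-\sigma_k^2/r^2},\qquad
\delta_k=r^2(1-\rho_k)=\frac{\sigma_k^2}{1+\rho_k}.
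\]
We have $\sigma_k^2/r^2\le8/(\eta^3N)\le\eta$ and $\sigma_k\ge(2-\eta)/((1+\eta)N)$. Hence
\begin{equation}\label{sig}
1-\eta\le\rho_k<1,\qquad \sigma_k\ge\frac{2-3\eta}{N}>r^2 .
\end{equation}
The sequence $\delta_k$ is decreasing. Put $m_k=\sum_{l<k}\delta_l$ and, for $k\le j$, put $\rho_{kj}=\prod_{k\le l<j}\rho_l$.

Let $e_0,\ldots,e_N$ be the canonical basis, and define by backward recursion
\[
z_N=re_N,\qquad z_k=\rho_kz_{k+1}+\sigma_ke_k .
\]
Each $z_k$ is nonnegative, has norm $r$, and is supported on the coordinates $k,\ldots,N$. For $k\le j<N$ we have $\ip{e_j}{z_k}=\rho_{kj}\sigma_j$. For $k\le j\le N$ we have $\ip{z_k}{z_j}=r^2\rho_{kj}$, and so
\begin{equation}\label{dist}
\tfrac12\|z_k-z_j\|^2=r^2(1-\rho_{kj})\le r^2\sum_{k\le l<j}(1-\rho_l)=m_j-m_k .
\end{equation}
The objective is
\[
F=\max_{0\le j<N}Q_j,\qquad Q_j(x)=m_{j+1}+\ip{e_j}{x}+\tfrac12\|x-z_{j+1}\|^2,
\]
and the oracle returns the gradient of an active piece. Since $\nabla Q_j(x)-x=e_j-z_{j+1}$, the instance is normalized of size $r$.

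We claim that for $k<N$ the only active piece at $z_k$ is $Q_k$. Let $\nu_k=Q_k(z_k)=m_{k+1}+\sigma_k+\delta_k$. For $k\le N-2$, relation \eqref{sig} gives
\[
\sigma_k-\sigma_{k+1}=\frac{\sigma_k\sigma_{k+1}}{2-\eta}\ge\frac{\sigma_{k+1}^2}{1+\rho_{k+1}}=\delta_{k+1},
\]
so that $\nu_{k+1}-\nu_k=(\delta_{k+1}+\sigma_{k+1}-\sigma_k)+(\delta_{k+1}-\delta_k)\le0$. For $j<k$, relation \eqref{dist} gives
\begin{equation}\label{old}
Q_j(z_k)=m_{j+1}+\tfrac12\|z_k-z_{j+1}\|^2\le m_k<\nu_k .
\end{equation}
For $j>k$, using \eqref{sig} once more,
\[
Q_j(z_k)=m_{j+1}+\rho_{kj}\sigma_j+r^2(1-\rho_{kj}\rho_j)
=\nu_j-(1-\rho_{kj})(\sigma_j-r^2\rho_j)<\nu_j\le\nu_k .
\]
This proves the claim. Thus $F$ is differentiable at $z_k$, $F(z_k)=\nu_k$, and $q(\cdot,z_k)=Q_k$.

Start QCSC at $x_0=z_0$. Let $1\le k<N$ and assume that $x_j=z_j$ for all $j<k$. Then $\Gamma_k=\max_{j<k}Q_j$. Since the points of $X$ are nonnegative,
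\[
\Gamma_k(x)\ge Q_{k-1}(x)\ge m_k+\tfrac12\|x-z_k\|^2\qquad\forall x\in X,
\]
whereas $\Gamma_k(z_k)\le m_k$ by \eqref{old}. Hence $x_k=z_k$. By induction, $F(y_{N-1})=\nu_{N-1}\ge m_N+\sigma_{N-1}$. On the other hand, $F_*\le F(0)=m_N+r^2/2$. By \eqref{sig}, the difference is at least $(2-3\eta-\eta/4)/N$.
\end{proof}

\section{A lower bound for all first-order methods}\label{sec:lower}

A \emph{first-order method with $N$ calls} knows $X$ and the parameters of the class. It queries points $x_0,\ldots,x_{N-1}\in X$, receives $F(x_k)$ and $F'(x_k)$ after each query, and returns a point $x_N\in X$. Each point is a measurable function of the earlier answers and of a random seed. The minimax error is
\[
\mathcal E_N(\C)=\inf_{\rm methods}\ \sup_{(X,F,F')\in\C}\ \E[F(x_N)-F_*].
\]

\begin{theorem}\label{th:lower}
For every integer $N\ge(6H/(\mu D))^3$,
\[
\mathcal E_N(\C)\ge\left(1-16N^{-1/3}\right)\frac{\pi^2}{8}\,\frac{H^2}{\mu N}.
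\]
\end{theorem}

The classical hard function is $\frac12\|x\|^2-\min_i\ip{u_i}{x}$ with orthonormal vectors $u_i$. We add to each $u_i$ a small combination of its predecessors. This hardly changes the norms of the subgradients, and each call still reveals only one new direction. The coefficients are given by the following lemma.

\begin{lemma}\label{lem:seq}
For every $N\ge1$ there are $a_0>a_1>\cdots>a_N>0$ such that, with $b_i=1-a_{i+1}/a_i$ and $r=3N^{-1/3}$, we have $\sum_{i=0}^Na_i^2\le r^2$, $\sum_{i=0}^{N-1}b_i^2\le r^2$, and
\[
\Delta:=a_0-\frac12\sum_{i=0}^Na_i^2-\frac12\sum_{i=0}^{N-1}b_i^2>\left(1-4N^{-1/3}\right)\frac{\pi^2}{8N}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=N^{-1/3}$, $h=(\pi/2-\alpha)/N$, $\theta_i=\alpha+ih$, and $a_i=h/\sin\theta_i$. Since the sine increases on $[\alpha,\pi/2]$,
\[
\sum_{i=1}^Na_i^2\le h\int_\alpha^{\pi/2}\frac{d\theta}{\sin^2\theta}=h\cot\alpha .
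\]
Next, $0<b_i\le\log(a_i/a_{i+1})=\int_{\theta_i}^{\theta_{i+1}}\cot\theta\,d\theta$. By the Cauchy--Schwarz inequality,
\[
\sum_{i=0}^{N-1}b_i^2\le h\int_\alpha^{\pi/2}\cot^2\theta\,d\theta=h\left(\cot\alpha-\frac\pi2+\alpha\right).
\]
From $\sin\alpha\ge2\alpha/\pi$ and $\cot\alpha\le1/\alpha$ we get $a_0\le\frac{\pi^2}4N^{-2/3}$ and $h\cot\alpha\le\frac\pi2N^{-2/3}$. As $\pi^4/16+\pi/2<9$, both sums in the statement are at most $r^2$. Finally, $1/\sin\alpha-\cot\alpha=\tan(\alpha/2)\ge\alpha/2$, so
\[
\Delta\ge h\left(\tan\frac\alpha2-\frac\alpha2+\frac\pi4\right)-\frac{a_0^2}2
\ge\frac{\pi h}4-\frac{a_0^2}{2}
\ge\frac{\pi^2}{8N}\left[1-\left(\frac2\pi+\frac{\pi^2}4\right)N^{-1/3}\right].
\]
Since $2/\pi+\pi^2/4<4$, the lemma follows.
\end{proof}

To cover randomized methods we use random directions and small offsets, a standard device; see Nemirovski (1994).

\begin{proof}[Proof of Theorem~\ref{th:lower}]
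We may assume $16N^{-1/3}<1$. Take $a_i,b_i,r,\Delta$ from Lemma~\ref{lem:seq}. Let $0<\delta<\Delta/(N+1)$ and $\beta=\delta/(N+2)$, and let $m$ be a positive integer. Split the coordinates of $\R^{(N+1)m}$ into $N+1$ blocks of size $m$. For $i=0,\ldots,N$, draw $u_i$ uniformly among the canonical basis vectors of block $i$, independently of the other draws and of the seed. Define
\[
p_i=u_i+\sum_{l<i}b_lu_l,\qquad
F_k(x)=\frac12\|x\|^2+\max_{0\le i\le k}\left\{-\ip{p_i}{x}-i\delta\right\}.
\]
The oracle of $F_k$ returns $x-p_i$, where $i$ is the smallest maximizing index. Our instance is $F=F_N$ on $X=B(0,r)$. It is normalized of size $r$, with the family $(-u_i)$, because $\|p_i-u_i\|\le r$.

\emph{The optimal value.} The point $\bar x=\sum_{i=0}^Na_iu_i$ lies in $X$. For every $i$,
\[
\ip{p_i}{\bar x}=a_i+\sum_{l<i}(a_l-a_{l+1})=a_0 .
\]
Therefore
\begin{equation}\label{opt}
F_*\le F(\bar x)=\frac12\sum_{i=0}^Na_i^2-a_0 .
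\end{equation}

\emph{The information revealed.} Call $x$ \emph{$k$-blind} if $|\ip{u_l}x|\le\beta$ for all $l\ge k$. For $i>k$, the vector $p_i-p_k$ is a combination of $u_k,\ldots,u_i$ with coefficients in $[-1,1]$. At a $k$-blind point we thus have $|\ip{p_i-p_k}x|\le(N+1)\beta<\delta$, and piece $i$ is strictly below piece $k$. So $F$ and $F_k$ give the same answer at every $k$-blind point.

Fix a method, and consider the auxiliary run in which query $x_k$ is answered with $F_k$. In this run $x_k$ depends only on the seed and on $u_0,\ldots,u_{k-1}$, for $k=0,\ldots,N$. For $l\ge k$ it follows that $\E\ip{u_l}{x_k}^2\le r^2/m$. By Markov's inequality and a union bound, with probability at least
\[
P=1-\frac{(N+1)^2r^2}{m\beta^2}
\]
every $x_k$ is $k$-blind. On this event, induction on $k$ shows that the auxiliary run is the run of the method on $F$.

\emph{The error.} On the same event, the last piece of $F$ gives
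\[
F(x_N)\ge\frac12\|x_N\|^2-\ip{p_N-u_N}{x_N}-\beta-N\delta\ge-\frac12\sum_{i=0}^{N-1}b_i^2-(N+1)\delta .
\]
By \eqref{opt}, the error is then at least $\Delta-(N+1)\delta$. Errors are nonnegative, so the expected error is at least $P\,(\Delta-(N+1)\delta)$. Choosing $\delta$ small and then $m$ large makes this at least $(1-4N^{-1/3})\pi^2/(8N)$. The same bound holds for some fixed choice of $u_0,\ldots,u_N$.

The condition on $N$ says that $r\le\mu D/(2H)$, so Lemma~\ref{lem:scale} transfers the bound to $\C$. It is multiplied by $H^2/(\mu(1+2r)^2)\ge(1-12N^{-1/3})H^2/\mu$, which proves the theorem.
\end{proof}

\section{CQCSC: an asymptotically optimal variant of QCSC}\label{sec:cos}

\subsection{Statement of the algorithm}

The variant, which we call CQCSC (Cosine QCSC), keeps the model $\Gamma_k$ and makes two changes. It adds a proximal term centered at a running average $y_k$. It then calls the oracle between $y_k$ and the resulting minimizer $w_k$. A single coefficient $c_k$, decreasing from $1$ to $0$, controls both changes.

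\algrule
\noindent\textbf{CQCSC, Inputs:} $x_0\in X$ and $N\ge1$.\\
Set $y_0=w_0=x_0$ and $c_k=\cos\big(\frac{\pi k}{2N}\big)$ for $k=0,\ldots,N$.\\
\textbf{For} $k=0,\ldots,N-1$,
\begin{align*}
x_k&=y_k+c_k(w_k-y_k),\\
\Gamma_{k+1}&=\max_{0\le j\le k}q(\cdot,x_j),\\
y_{k+1}&=y_k+\frac{c_k-c_{k+1}}{1-c_{k+1}}\,(w_k-y_k),\\
w_{k+1}&=\argmin_{u\in X}\Big\{\Gamma_{k+1}(u)+\frac{\mu c_{k+1}}2\|u-y_{k+1}\|^2\Big\}.
\end{align*}
\textbf{End For}\\
\textbf{Outputs:} the point $y_N$ and the gap $\hat t_N=F(y_N)-\Gamma_N(w_N)$.
\algrule

All the points lie in $X$. Since $c_N=0$, the point $w_N$ minimizes $\Gamma_N$ over $X$, so $F(y_N)-F_*\le\hat t_N$. Also $y_N=x_{N-1}$, so the gap is computed within the $N$ oracle calls. The subproblems have the same form as those of QCSC.

Several ingredients come from earlier work. The proximal term is that of bundle methods, and Drori and Teboulle (2016) modified Kelley's method to make it optimal for Lipschitz convex functions. Querying between an average and an auxiliary sequence is the pattern of accelerated methods and of the schedule-free method of Defazio et al.\ (2024). The coefficients were found with the span-search approach of Drori and Taylor (2020). The proof below is a direct estimate sequence argument in the sense of Nesterov (2018).

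For the class $\C_{M,L}$ we use a \emph{warm start}. Given $N\ge4$, run $p=\lfloor\sqrt N\rfloor$ iterations of QCSC, which use $p+1$ calls and give a point $\bar y$ with gap $t$. By \eqref{growth}, the set $Y=X\cap B(\bar y,\sqrt{2t/\mu})$ contains $x_*$. Then run CQCSC on $Y$ from $\bar y$ with the remaining $N-p-1$ calls.

\subsection{Complexity analysis of CQCSC}

\begin{theorem}[Complexity of CQCSC]\label{th:upper}
\leavevmode
\begin{itemize}
\item[(i)] On $\C_G$, CQCSC satisfies $\displaystyle\hat t_N\le\frac{\pi^2}8\frac{G^2}{\mu N}$ for every $N\ge1$.
\item[(ii)] On $\C_{M,L}$, CQCSC with warm start and $N$ calls in total returns a gap of at most $(\pi^2/4+o(1))M^2/(\mu N)$ as $N\to\infty$.
\end{itemize}
Together with Theorem~\ref{th:lower}, this gives
\[
\lim_{N\to\infty}N\,\mathcal E_N(\C_G)=\frac{\pi^2G^2}{8\mu},\qquad
\lim_{N\to\infty}N\,\mathcal E_N(\C_{M,L})=\frac{\pi^2M^2}{4\mu}.
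\]
\end{theorem}

Write $g_k=F'(x_k)$, $A_k=1-c_k$, and $\lambda_k=c_k-c_{k+1}=A_{k+1}-A_k$. Define
\[
\Psi_k(u)=A_k\Gamma_k(u)+\frac{\mu A_kc_k}2\|u-y_k\|^2,\qquad V_k=A_kF(y_k)-\Psi_k(w_k),
\]
with the convention $A_0\Gamma_0=0$. The function $\Psi_k$ is $\mu(1-c_k^2)$-convex and is minimized over $X$ at $w_k$. We have $V_0=0$ and $V_N=\hat t_N$. The next lemma bounds the increase of $V_k$ in one iteration.

\begin{lemma}\label{lem:step}
Under (A1), for $k=0,\ldots,N-1$,
\[
V_{k+1}\le V_k+\lambda_k\ip{g_k}{w_k-w_{k+1}}-\frac\mu2(1-c_{k+1}^2)\|w_{k+1}-w_k\|^2 .
\]
\end{lemma}
\begin{proof}
We drop the index $k$ and write a subscript $+$ for the index $k+1$. Let
\[
b=w-y,\qquad d=w_+-w,\qquad \kappa=A\lambda\left(c+\frac{c_+}{A_+}\right).
\]
Then $x-y=cb$, $w-x=Ab$, and $w-y_+=(A/A_+)b$.

We first bound $A_+F(y_+)$ from above. Note that $c>0$ and $cA_+=\lambda+Ac_+$. Hence $y_+=(1-\tau)y+\tau x$, where $\tau=\lambda/(cA_+)$ and $1-\tau=Ac_+/(cA_+)$ are nonnegative. Strong convexity gives
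\begin{align*}
A_+F(y_+)&\le\frac{Ac_+}cF(y)+\frac\lambda cF(x)-\frac\mu2\,\frac{A\lambda c_+}{A_+}\|b\|^2\\
&=AF(y)+\lambda F(x)+\frac{A\lambda}c\,[F(x)-F(y)]-\frac\mu2\,\frac{A\lambda c_+}{A_+}\|b\|^2 .
\end{align*}
The inequality $q(y,x)\le F(y)$ reads $F(x)-F(y)\le c\ip gb-\frac\mu2c^2\|b\|^2$. Substituting it and using $Ab=w-x$, we obtain
\begin{equation}\label{up}
A_+F(y_+)\le AF(y)+\lambda\,\ell(w,x)-\frac\mu2\kappa\|b\|^2 .
\end{equation}

We now bound $\Psi_+(w_+)$ from below. We have $A_+\Gamma_+\ge A\Gamma+\lambda q(\cdot,x)$. Combining this with \eqref{growth} for $\Psi$ yields
\begin{equation}\label{down}
\Psi_+(w_+)\ge\Psi(w)+\lambda\,\ell(w_+,x)+\frac\mu2S,
\end{equation}
where
\[
S=(1-c^2)\|d\|^2-Ac\|d+b\|^2+\lambda\|d+Ab\|^2+A_+c_+\Big\|d+\frac A{A_+}b\Big\|^2 .
\]
The coefficients of $\|d\|^2$, of $2\ip db$, and of $\|b\|^2$ in $S$ are, respectively,
\begin{align*}
A(1+c)-Ac+\lambda+A_+c_+&=A_+(1+c_+)=1-c_+^2,\\
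A(-c+\lambda+c_+)&=0,\\
A\Big(-c+\lambda(1-c)+c_+\Big(1-\frac\lambda{A_+}\Big)\Big)&=-\kappa .
\end{align*}
Thus $S=(1-c_+^2)\|d\|^2-\kappa\|b\|^2$. When we subtract \eqref{down} from \eqref{up}, the terms in $\|b\|^2$ cancel and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\omega=\pi/(2N)$. Since $\lambda_k=\int_{k\omega}^{(k+1)\omega}\sin\theta\,d\theta$, the sequence $\lambda_k$ is increasing and
\[
\lambda_k^2\le\omega^2\sin^2((k+1)\omega)=\omega^2(1-c_{k+1}^2).
\]
Consequently, for all vectors $s$ and $d$,
\begin{equation}\label{young}
\lambda_k\ip sd-\frac\mu2(1-c_{k+1}^2)\|d\|^2\le\frac{\lambda_k^2\|s\|^2}{2\mu(1-c_{k+1}^2)}\le\frac{\pi^2\|s\|^2}{8\mu N^2}.
\end{equation}
Let $v$ be any vector. Summing Lemma~\ref{lem:step} over $k$ and applying \eqref{young} with $s=g_k-v$, we get
\begin{equation}\label{main}
\hat t_N\le\frac{\pi^2}{8\mu N^2}\sum_{k=0}^{N-1}\|g_k-v\|^2+\sum_{k=0}^{N-1}\lambda_k\ip v{w_k-w_{k+1}} .
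\end{equation}
The choice $v=0$ proves (i).

For (ii), we apply \eqref{main} to the second phase, which runs on $Y$ with $N'=N-p-1$ calls. The diameter of $Y$ is at most $\rho=2\sqrt{2t/\mu}$. By Lemma~\ref{lem:crude}, $t$ and $\rho$ are $o(1)$. Take $v$, $\varphi$, and $R=H+o(1)$ from Lemma~\ref{lem:local}. We claim that
\begin{equation}\label{drift}
\ip v{w_k-u}\le\zeta:=t+(R+2\mu\rho)\rho\qquad\forall u\in Y,\quad k=0,\ldots,N'.
\end{equation}
For $k=0$, the left-hand side equals $F(\bar y)-F(u)-\varphi(\bar y)+\varphi(u)$, which is at most $t+R\rho$. For $k\ge1$, the point $w_k$ minimizes $\ip v\cdot+\psi$ over $Y$, where $\psi$ is a maximum of quadratic functions with gradients $g_j-v+\mu(u-x_j)+\mu c_k(u-y_k)$. So $\psi$ is $(R+2\mu\rho)$-Lipschitz on $Y$, and $\ip v{w_k-u}\le\psi(u)-\psi(w_k)\le\zeta$. This proves \eqref{drift}.

With $\lambda_{-1}=0$, summation by parts gives
\[
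\sum_{k=0}^{N'-1}\lambda_k\ip v{w_k-w_{k+1}}=\sum_{k=0}^{N'-1}(\lambda_k-\lambda_{k-1})\ip v{w_k-w_{N'}}\le\lambda_{N'-1}\,\zeta\le\frac{\pi\zeta}{2N'} .
\]
The gap is therefore at most $\pi^2R^2/(8\mu N')+\pi\zeta/(2N')$. Since $R^2=2M^2+o(1)$, $\zeta=o(1)$, and $N'/N\to1$, this proves (ii).
\end{proof}

\begin{rem}
Lemma~\ref{lem:step} holds for any sequence $1=c_0>\cdots>c_N=0$. On $\C_G$ it bounds the gap by $\frac{G^2}{2\mu}\sum_k(c_k-c_{k+1})^2/(1-c_{k+1}^2)$. The cosines divide $[0,1]$ into steps of equal length for the metric $dc/\sqrt{1-c^2}$. The total length is $\pi/2$, which explains the constant $\frac12(\pi/2)^2=\pi^2/8$.
\end{rem}

\subsection{Stochastic subgradients and two-stage programs}

Suppose now that a call at $x_k$ returns a random vector $\hat g_k$ with the following property:
\begin{itemize}
\item[(A4)] conditionally on the past, $\hat g_k$ has mean $F'(x_k)$ and $\|\hat g_k\|^2$ has mean at most $G^2$.
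\end{itemize}
Let $\hat q_k$ be the cut $q(\cdot,x_k)$ with $\hat g_k$ in place of $F'(x_k)$. \emph{Averaged CQCSC} is CQCSC with the model $\Gamma_k=A_k^{-1}\sum_{j<k}\lambda_j\hat q_j$. Its iterates do not depend on function values. Indeed, for $k\ge1$, the point $w_k$ is the projection onto $X$ of
\[
\frac1{1-c_k^2}\Big[\sum_{j<k}\lambda_j\Big(x_j-\frac{\hat g_j}\mu\Big)+A_kc_ky_k\Big].
\]

\begin{theorem}\label{th:sto}
For instances in $\C_G$ with an oracle satisfying (A4), averaged CQCSC satisfies
\[
\E[F(y_N)]-F_*\le\frac{\pi^2}8\frac{G^2}{\mu N}\qquad\forall N\ge1 .
\]
No method has a smaller asymptotic constant over all such instances and oracles.
\end{theorem}
\begin{proof}
Inequality \eqref{up} still holds with $g=F'(x)$. Inequality \eqref{down} holds with $\hat g$ in place of $g$, because $A_+\Gamma_+=A\Gamma+\lambda\hat q$. Subtracting and using \eqref{young}, we find
\[
V_{k+1}\le V_k+\frac{\pi^2\|\hat g_k\|^2}{8\mu N^2}+\lambda_k\ip{g_k-\hat g_k}{w_k-x_k}.
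\]
The last term has mean zero, since $w_k$ and $x_k$ are determined before $\hat g_k$ is drawn. Hence $\E[F(y_N)-\Gamma_N(w_N)]\le\pi^2G^2/(8\mu N)$. Moreover,
\[
\E[\Gamma_N(w_N)]\le\E[\Gamma_N(x_*)]=\sum_{j<N}\lambda_j\E[q(x_*,x_j)]\le F_* ,
\]
which proves the bound. Exact oracles satisfy (A4), so the last statement follows from Theorem~\ref{th:lower}.
\end{proof}

The upper bound applies to two-stage programs with strongly convex expected recourse, such as the assembly model in Guigues and Washington (2025). There $\hat g_k$ comes from the dual solution of one sampled second stage problem. Only the expected recourse function has to be strongly convex. The sampled quadratic cuts need not be minorants of $F$, since the proof uses them only in expectation.

\section{Conclusion and extensions}\label{sec:conc}

For fixed $M>0$ and $\varepsilon\to0$, the bound \eqref{gw} for QCSC can be lowered to $(4+o(1))M^2/(\mu\varepsilon)$ and no further. A different choice of trial points lowers the constant to $\pi^2/4$, which is the limit for all first-order methods.

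Several questions remain open. Our bounds match only to leading order, so the exact value of $\mathcal E_N$ for a given $N$ is not determined. CQCSC needs $N$ in advance, and we do not know whether a method that is not given $N$ can attain the same constant. The instance of Proposition~\ref{prop:slow} uses the constraints, so QCSC might have a smaller constant on unconstrained problems. Finally, it would be interesting to know whether the cosine rule can improve the forward pass of SQDP when there are more than two stages.

\appendix

\section{Upper bound for QCSC}\label{app}

We complete here the proof of Theorem~\ref{th:qcsc}. A rough estimate first confines the late trial points to a small set. On that set, Lemma~\ref{lem:local} gives the sharp constant.

Consider a run of QCSC on an instance in $\C$, and write $m_k=\Gamma_k(x_k)$ and $d_k=\|x_{k+1}-x_k\|$. For $1\le k\le l$, relation \eqref{growth} and the inequalities $\Gamma_k\le\Gamma_l$ and $m_l\le F_*$ give
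\begin{equation}\label{inc}
\frac\mu2\|x_l-x_k\|^2\le m_l-m_k\le t_k .
\end{equation}
Since $\Gamma_{k+1}\ge\ell(\cdot,x_k)$, we also have for $k\ge0$
\begin{equation}\label{lin}
F(x_{k+1})-m_{k+1}\le F(x_{k+1})-F(x_k)-\ip{F'(x_k)}{x_{k+1}-x_k}.
\end{equation}

\begin{lemma}\label{lem:crude}
Let $K=2(H+(L+\mu)D)$. Then $t_1\le KD$ and $t_{k+1}^2\le2K^3D/(\mu k)$ for $k\ge1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local} with $Y=X$, the set $F'(X)$ has diameter at most $K$. By \eqref{lin} and convexity,
\[
t_{k+1}\le\ip{F'(x_{k+1})-F'(x_k)}{x_{k+1}-x_k}\le Kd_k .
\]
In particular $t_1\le KD$. Since $t_k$ is nonincreasing, \eqref{inc} gives
\[
k\,t_{k+1}^2\le K^2\sum_{j=1}^kd_j^2\le\frac{2K^2}\mu(m_{k+1}-m_1)\le\frac{2K^2t_1}{\mu}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:qcsc}]
Fix $p\ge1$ and let $\rho_p=\sqrt{2\sup t_p/\mu}$, where the supremum is over the class and the starting points. By \eqref{inc}, the set $Y=\{x_k:k\ge p\}$ has diameter at most $\rho_p$. Take $v$, $\varphi$, and $R=H+(L+\mu)\rho_p$ from Lemma~\ref{lem:local}, and write $\varphi_k=\varphi(x_k)$.

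Let $N>p$ be such that $t_N>0$, and set $W=2R^2/(\mu t_N)$. For $p\le k\le N$, define $s_k=F(y_N)-m_k$. Then $KD\ge s_p\ge\cdots\ge s_N=t_N$. For $p\le k<N$, relation \eqref{lin} yields
\begin{equation}\label{rec}
s_{k+1}\le\varphi_{k+1}-\varphi_k-\ip{F'(x_k)-v}{x_{k+1}-x_k}\le\varphi_{k+1}-\varphi_k+Rd_k .
\end{equation}
We divide \eqref{rec} by $s_k$, sum over $k=p,\ldots,N-1$, and bound the three resulting sums.

First, since $x\ge1+\log x$ for $x>0$,
\[
\sum_k\frac{s_{k+1}}{s_k}\ge N-p-\log\frac{KD}{t_N}.
\]
Second, \eqref{inc} gives $d_k^2\le2(s_k-s_{k+1})/\mu$, and therefore
\[
\sum_k\frac{Rd_k}{s_k}\le\frac{N-p}2+\frac{R^2}2\sum_k\frac{d_k^2}{s_k^2}
\le\frac{N-p}2+\frac{R^2}\mu\sum_k\left(\frac1{s_{k+1}}-\frac1{s_k}\right)\le\frac{N-p}2+\frac W2 .
\]
Third, let $\tau_k=1/s_k$ and $\tau_{p-1}=0$. By \eqref{inc}, $\varphi_N-\varphi_k\le R\|x_N-x_k\|\le R\sqrt{2s_k/\mu}$. Summation by parts gives
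\[
\sum_k\tau_k(\varphi_{k+1}-\varphi_k)=\sum_k(\tau_k-\tau_{k-1})(\varphi_N-\varphi_k)
\le R\sqrt{\frac2\mu}\int_0^{1/t_N}\frac{d\tau}{\sqrt\tau}=2\sqrt W .
\]
Combining the three bounds, we obtain
\[
N-p\le W+4\sqrt W+2\log\left(\frac{\mu KD}{2R^2}\,W\right).
\]
The right-hand side is an increasing function of $W$ that does not depend on the instance, and it is asymptotic to $W$ as $W\to\infty$. Hence $W\ge(1-o(1))N$ uniformly over the class, that is,
\[
\limsup_{N\to\infty}N\sup t_N\le\frac{2\,(H+(L+\mu)\rho_p)^2}\mu .
\]
By Lemma~\ref{lem:crude}, $\rho_p\to0$ as $p\to\infty$, which completes the proof.
\end{proof}

\end{document}
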